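# A direct proof of the Gaussian density-ratio ellipsoid theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimation is considered for a *density ratio class*, or *constant odds-ratio* (COR) model, whose nominal density is a nondegenerate multivariate Gaussian. Benavoli and Zaffalon showed that the means of this class form an ellipsoid, and determined its lower and upper probabilities and its smallest credible ellipsoid. We give a short, self-contained proof of the whole theorem. A single scalar inequality decides whether a given point is a mean: its necessity follows from one inner product, and its sufficiency from one explicit density. The argument needs no convexity, compactness or duality. It also gives the scaling factor of the credible ellipsoid as a chi-square quantile.

*Keywords:* Density ratio class, imprecise probability, maximality, credible region, expectiles.

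## 1. Introduction

This paper is concerned with estimating a vector whose distribution is only partly known. When the posterior is a single Gaussian density, the usual summaries are its mean, which is optimal under the squared loss, and a credible ellipsoid. When the available information determines only a set of densities, the mean is replaced by a set of means, and the credible region must reach the prescribed level for every density in the set.

A classical model for this situation is the interval of measures of DeRobertis and Hartigan [1]. We consider its special case known as the COR model [2, Sec. 2.9.4], which consists of the unnormalised densities

$$\mathcal P_0=\{p:\ (1-\epsilon)p_0(x)\le p(x)\le p_0(x)\ \ \forall x\},\tag{1}$$

where $p_0$ is a nominal probability density and $\epsilon\in(0,1)$.

Benavoli and Zaffalon [3] built a robust filter on this model. Their central closed-form result [3, Th. 6], which we take as the main theorem of that paper, concerns a Gaussian $p_0$. It identifies the set of means as an ellipsoid, gives the lower and upper probabilities of events, and identifies the credible ellipsoid of minimum volume. Most of the work lies in the first statement. Their proof standardises the variable, factorises $p/p_0$ into marginal and conditional weights, and argues that the conditional weight can be dropped at an optimum. It then computes the extreme means along the coordinate axes and rotates the axes to obtain the boundary. The interior relies on the convexity of the set of means, established in an earlier theorem.

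A second proof of the first statement can be assembled from the literature on expectiles. The upper expectation over (1) is the expectile of level $1/(2-\epsilon)$, see [1] and [4, Prop. 8]. Ha and Hamel [5, Th. 3.4] deduce that the set of means is an expectile region in the sense of [6, 7, 8], using the fact that this set is closed and convex and hence determined by its support function. Finally, expectile regions of elliptical distributions are ellipsoids [6, 7]. This is the shortest earlier route that we know. It is more general than ours, but it requires the dual representation of expectiles, the closedness of the set of means and a separation theorem.

Both proofs first maximise over the class and then recover a set from the maxima. Our aim is to remove both steps. We fix a candidate point, at Mahalanobis distance $t$ from the nominal mean, and write down the linear equation which says that it is a mean. We then show that this equation has an admissible solution exactly when $t\le\epsilon[\phi(t)+t\Phi(t)]$, where $\phi$ and $\Phi$ are the standard Gaussian density and distribution function.

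Reweighting a Gaussian on a half-space is not new: it produces the boundary points in [3], and the underlying threshold rule goes back to [1]. The simplification consists in placing the boundary of the half-space through the candidate point and solving for the *size* of the reweighting. The other two statements are proved by standard arguments, the last by that of Neyman and Pearson [9]. No external result on density ratio classes is used.

Section 2 recalls why the means are the optimal estimates, and Section 3 fixes the definitions. Section 4, whose proof is independent of Section 2, contains the main theorem.

### Notation

Variables are written in upper case and their values in lower case. All sets and functions are measurable. We write $I_B$ for the indicator of $B\subseteq\mathbb R^n$, $\operatorname{vol}(B)$ for its Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $s^+=\max(s,0)$. The Gaussian density with mean $\hat x_0$ and covariance $\Sigma$ is $\mathcal N(x;\hat x_0,\Sigma)$.

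## 2. Optimality under the squared loss

Let $\mathcal P$ be a nonempty set of distributions on $\mathbb R^n$ with finite means, for instance the posteriors given a fixed observation. Under Walley's maximality criterion [2, Sec. 3.9.2], an estimate $b$ *dominates* an estimate $a$ if

$$E_p\big[\|X-a\|^2-\|X-b\|^2\big]>0\qquad\forall p\in\mathcal P.\tag{2}$$

The following result is a form of [3, Th. 3]. We include it for completeness only. The projection argument is the one used there, and goes back to de Finetti [10].

**Theorem 1.** *An estimate is undominated if and only if it belongs to the closed convex hull $K$ of $\{E_p[X]:p\in\mathcal P\}$.* ■

*Proof:* The left side of (2) is the affine function $f(m)=\|m-a\|^2-\|m-b\|^2$ evaluated at $m=E_p[X]$. If $b$ dominates $a$, then $b\ne a$ and $f\ge0$ on $K$. Since $f(a)<0$, we have $a\notin K$.

If $a\notin K$, let $b$ be the point of $K$ nearest to $a$. For $m\in K$, the function $s\mapsto\|b+s(m-b)-a\|^2$ on $[0,1]$ is smallest at $0$, so $(m-b)^T(b-a)\ge0$. Hence

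$$f(m)=\|b-a\|^2+2(m-b)^T(b-a)\ge\|b-a\|^2>0,$$

and $b$ dominates $a$. ■

## 3. Constant odds-ratio model

Let $E_0$ and $P_0$ denote expectation and probability under $p_0$. Each $p\in\mathcal P_0$ is normalised before use:

$$E_p[g]=\frac{\int g(x)p(x)\,dx}{\int p(x)\,dx}.$$

The set of means and the lower and upper probabilities are

$$\mathcal X^*=\{E_p[X]:p\in\mathcal P_0\},\qquad \underline P(B)=\inf_{p\in\mathcal P_0}E_p[I_B],\qquad \overline P(B)=\sup_{p\in\mathcal P_0}E_p[I_B].$$

It is convenient to describe a density by the mass that it removes from $p_0$. By (1), the members of $\mathcal P_0$ are exactly the functions

$$p=(1-\epsilon r)\,p_0,\qquad r:\mathbb R^n\to[0,1].\tag{3}$$

Multiplication by a given positive likelihood changes $p_0$ and leaves $r$ as it is. Thus $p_0$ may be read as either a nominal prior or a nominal posterior.

## 4. The COR model with a Gaussian nominal density

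**Theorem 2.** *Let $n\ge1$, $\epsilon\in(0,1)$ and $p_0(x)=\mathcal N(x;\hat x_0,\Sigma)$, with $\Sigma$ positive definite.*

*(a) The equation $\gamma=\epsilon[\phi(\gamma)+\gamma\Phi(\gamma)]$ has a unique real solution $\hat\gamma$. This solution is positive, and*

$$\mathcal X^*=\{x:\ (x-\hat x_0)^T\Sigma^{-1}(x-\hat x_0)\le\hat\gamma^2\}.\tag{4}$$

*(b) For every $B\subseteq\mathbb R^n$,*

$$\underline P(B)=\frac{(1-\epsilon)P_0(B)}{1-\epsilon P_0(B)},\qquad \overline P(B)=\frac{P_0(B)}{1-\epsilon+\epsilon P_0(B)}.\tag{5}$$

*(c) For $\alpha\in(0,1)$, let $\rho(\alpha)$ be the quantile of order $\beta=(1-\alpha)/(1-\epsilon\alpha)$ of the chi-square distribution with $n$ degrees of freedom. Then*

$$\xi=\{x:\ (x-\hat x_0)^T\Sigma^{-1}(x-\hat x_0)\le\rho(\alpha)\}\tag{6}$$

*has lower probability $1-\alpha$. Up to null sets, it is the unique set of minimum volume among all sets of lower probability at least $1-\alpha$. In particular, it is the smallest such ellipsoid.* ■

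*Proof:* **(a)** For a standard Gaussian scalar $S$, put

$$\psi(t)=E[(t-S)^+]=\int_{-\infty}^t(t-s)\phi(s)\,ds=\phi(t)+t\Phi(t)>0.$$

The function $t-\epsilon\psi(t)$ is negative at $0$ and has derivative $1-\epsilon\Phi(t)\ge1-\epsilon$. It therefore has a unique zero $\hat\gamma$, which is positive, and $t\le\hat\gamma$ is equivalent to $t\le\epsilon\psi(t)$.

Fix $x\in\mathbb R^n$ and write $\Sigma^{-1/2}(x-\hat x_0)=tu$, with $t\ge0$ and $\|u\|=1$. We must show that $x\in\mathcal X^*$ if and only if $t\le\epsilon\psi(t)$.

Under $p_0$, both $Z=\Sigma^{-1/2}(X-\hat x_0)$ and $S=u^TZ$ are standard Gaussian. The density (3) has mean $x$ if and only if $E_0[(1-\epsilon r)(Z-tu)]=0$, where $r=r(X)$. Since $E_0[Z]=0$, this reads

$$tu=\epsilon\,E_0[r\,(tu-Z)].\tag{7}$$

If (7) holds with $0\le r\le1$, its inner product with $u$ gives

$$t=\epsilon\,E_0[r\,(t-S)]\le\epsilon\,E_0[(t-S)^+]=\epsilon\psi(t).$$

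Conversely, if $t\le\epsilon\psi(t)$, then

$$r=\frac{t}{\epsilon\psi(t)}\,I_{\{S<t\}}\tag{8}$$

takes values in $[0,1]$. The orthogonal component $Z-Su$ has mean zero and is independent of $S$, so

$$\epsilon\,E_0[r\,(tu-Z)]=\epsilon\,E_0[r\,(t-S)]\,u=\frac{t}{\psi(t)}\,E_0[(t-S)^+]\,u=tu.$$

Thus (7) holds, which proves (4).

**(b)** We have $E_p[I_B]=a/(a+b)$, where $a=\int_Bp$ and $b=\int_{B^c}p$. This ratio is nondecreasing in $a$ and nonincreasing in $b$. The choice $r=I_B$ simultaneously gives the smallest $a$, namely $(1-\epsilon)P_0(B)$, and the largest $b$, namely $1-P_0(B)$. The choice $r=I_{B^c}$ gives the largest $a$, namely $P_0(B)$, and the smallest $b$, namely $(1-\epsilon)(1-P_0(B))$. Substitution yields (5).

**(c)** By (5), $\underline P(B)\ge1-\alpha$ if and only if $P_0(B)\ge\beta$, and the cases of equality correspond. Since $\|Z\|^2$ is chi-square with $n$ degrees of freedom, $P_0(\xi)=\beta$, and so $\underline P(\xi)=1-\alpha$.

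Moreover, $\xi=\{p_0\ge k\}$ for some $k>0$, whence $(I_\xi-I_B)(p_0-k)\ge0$ everywhere. If $B$ has finite volume and $P_0(B)\ge\beta$, integration gives

$$0\le\int(I_\xi-I_B)(p_0-k)\,dx=\beta-P_0(B)+k[\operatorname{vol}(B)-\operatorname{vol}(\xi)]\le k[\operatorname{vol}(B)-\operatorname{vol}(\xi)].$$

Hence $\operatorname{vol}(B)\ge\operatorname{vol}(\xi)$. If the volumes are equal, the integrand vanishes almost everywhere. As $\{p_0=k\}$ is a null set, $B$ then coincides with $\xi$ up to a null set. ■

We add three remarks.

- The set (4) is closed and convex. These properties are inputs to the proof by support functions, whereas here they are consequences. By Theorem 1, (4) is exactly the set of undominated estimates.

- Formula (8) exhibits a density for every point of $\mathcal X^*$. At $t=0$ it gives the nominal density, and at $t=\hat\gamma$ it gives the extremal densities of [3]. The condition $t\le\epsilon\psi(t)$ says just that the coefficient in (8) does not exceed $1$.

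- For $n=2$ the chi-square distribution function is $1-e^{-\rho/2}$, so
$$\rho(\alpha)=2\ln\frac{1-\epsilon\alpha}{\alpha(1-\epsilon)}.$$
For $\alpha=0.05$ and $\epsilon=0.5,\ 0.9,\ 0.999$, this gives $7.33,\ 10.50,\ 19.70$ to two decimals. The corresponding entries $7.31,\ 10.60,\ 19.46$ of [3, Table 1] should be read as approximations of these values.

## 5. Conclusions

We have proved all three statements of [3, Th. 6], in every dimension, for every positive definite covariance and every $\epsilon\in(0,1)$. The set of means is obtained from the single equation (7), which is either ruled out by an inner product or solved by (8). The only multivariate fact needed is that the component of a standard Gaussian vector along a unit direction is standard Gaussian and independent of the orthogonal component.

Like the original theorem, the result concerns a single COR model. It does not describe the sets produced by the prediction step of the filter in [3], which in general leaves this family of models.
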